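# Reducing a Constrained Eigenvalue Problem for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**1 INTRODUCTION** We start from the data

A: symmetric matrix of order $n+m$, with $n,m\ge1$ and $\|A\|\le 1$,
N: $(n+m)$-by-$m$ matrix of rank $m$,

and from the problem of Gander, Golub and von Matt [8],

$$v(t)=\min\{x^TAx:\ N^Tx=t,\ x^Tx=1\}. \tag{1}$$

All matrix norms are spectral norms, and the bound on $A$ only fixes the scale. The constraints can be met exactly when $\|(N^T)^+t\|\le1$. Such a $t$ is called *admissible*.

In [8] the problem is simplified to one with $n$ free variables and a secular equation with $n$ terms. We ask how much further it can be simplified if a small error in the minimum is tolerated, but one simplified problem has to serve every admissible $t$.

A *reduced problem of size* $k\ge1$ is a problem of the form (1) with $m$ constraints, with at most $k$ in place of $n$, and with $\tilde N^T\tilde N=N^TN$. The last condition says that it has the same admissible right-hand sides. Its symmetric matrix $\tilde A$ is arbitrary. Its *error* is $\|v-\tilde v\|_\infty$, the maximum over admissible $t$.

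Let $E(k,m)$ be the infimum of these errors, in the worst case over all $n$, $A$ and $N$. We prove that, with an absolute constant $c$ and for all $k,m\ge1$,

$$e^{-2\pi\sqrt{k/m+1}}\ \le\ E(k,m)\ \le\ c\,e^{-2\pi\sqrt{k/m}}. \tag{2}$$

Thus $E(k,m)$ is determined up to a constant factor. The upper bound is attained by a Rayleigh–Ritz projection and needs no spectral gap, so it includes the degenerate ("hard") case.

One might hope to do better by giving up the form (1). We therefore consider arbitrary descriptions of $v$, with $N$ normalized to $[I\ \ 0]^T$.

- $P(\varepsilon,m)$ is the least number of real numbers from which some rule recovers $v$ with error at most $\varepsilon$. The numbers must depend continuously on $A$ for each $n$.
- $H(\varepsilon,m)$ is the least number of bits from which some rule does so. No continuity is required.

Both are worst-case quantities over all $n$ and $A$. With $L=\ln(1/\varepsilon)$ we prove that, as $\varepsilon\to0$ and uniformly in $m$,

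$$P(\varepsilon,m)=\frac{m(m+1)}{4\pi^2}\,L^2\Bigl(1+O\Bigl(\frac{\ln L}{L}\Bigr)\Bigr), \tag{3}$$

$$H(\varepsilon,m)=\frac{m(m+1)}{12\pi^2\ln2}\,L^3\bigl(1+O(L^{-1/2})\bigr). \tag{4}$$

The leading term of (3) equals the number of parameters in the projected problem. Asymptotically, then, no continuous description of any kind is more economical.

For one fixed $t$, projection on Krylov spaces is analysed in [17] (cf. [5]). The work closest to ours in its aim is [1], where the solutions of a trust-region subproblem for all radii are approximated in one small subspace. That is essentially the case $m=1$. Subspaces spanned by shifted solves are well established for parametric linear systems and matrix functions [3,7,13]. Those results already suggest that a size of order $mL^2$ suffices. Our contribution consists of the lower bounds and of the exact constants in the exponent of (2) and in (3) and (4). We know of no earlier lower bound for reductions of (1).

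The tools come from the rational approximation of $|x|$ and $\sqrt x$ [9,15,16], which was used in [10] to shorten finite difference grids. The quantities $P$ and $H$ correspond to the nonlinear widths of [6] and the entropy of [12].

**2 THE VALUE FUNCTION** In this section we express $v$ by a matrix-valued rational function and find out how accurately that function must be known. The bound $\|A\|\le1$ is not used here.

**2.1 Normal Form** As in [8], we apply the QR-decomposition of $N$ and replace $t$ by $y=R^{-T}t$. If the diagonal of $R$ is positive, then $R$ is determined by $N^TN$. Hence the same $y$ serves for every reduced problem. We may thus assume

$$N=\begin{bmatrix}I\\0\end{bmatrix},\qquad A=\begin{bmatrix}B&\Gamma^T\\ \Gamma&C\end{bmatrix},\qquad x=\begin{bmatrix}y\\z\end{bmatrix},\qquad \|y\|\le1,$$

and the remaining constraint is $z^Tz=s^2:=1-y^Ty$.

Let $\delta_1$ be the smallest eigenvalue of $C$, and let $D:=C-\delta_1I$. For $\mu>0$ we define

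$$F(\mu):=\Gamma^T(D+\mu I)^{-1}\Gamma,\qquad W(\mu):=I+\Gamma^T(D+\mu I)^{-2}\Gamma,$$

$$z(\mu):=-(D+\mu I)^{-1}\Gamma y,\qquad \|z\|_\mu^2:=z^T(D+\mu I)z .$$

The Lagrange multiplier of [8] is $\lambda=\delta_1-\mu$, and the secular equation reads $y^TW(\mu)y=1$. The next lemma is the familiar dual form of the problem.

LEMMA 2.1. We have

$$v(y)=y^TBy+\delta_1s^2-\psi(y),\qquad \psi(y):=\inf_{\mu>0}\bigl(\mu s^2+y^TF(\mu)y\bigr). \tag{5}$$

If $y^TW(\mu)y=1$, the infimum is attained at this $\mu$.

PROOF. For $\|z\|=s$, completing the square gives

$$z^TDz+2z^T\Gamma y=\|z-z(\mu)\|_\mu^2-\bigl(\mu s^2+y^TF(\mu)y\bigr). \tag{6}$$

Hence $v(y)$ is at least the right side of (5). The expression in parentheses is convex in $\mu$, with derivative $s^2-\|z(\mu)\|^2=1-y^TW(\mu)y$.

If the derivative vanishes at $\mu$, then $z=z(\mu)$ gives equality. If it has no zero and $s>0$, it is positive everywhere. Then $z(\mu)$ has a limit of norm at most $s$ as $\mu\to0$. We add a null vector of $D$ to reach the norm $s$, and let $\mu\to0$ in (6). Finally, $s=0$ implies $z=0$ and $\psi(y)=0$. □

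**2.2 Perturbation** The natural weight for an error in $F$ is $W$. We write $\preceq$ for the positive semidefinite order.

LEMMA 2.2. Let $\eta>0$, and let the symmetric matrices $\tilde F(\mu)$ satisfy

$$-\eta W(\mu)\preceq\tilde F(\mu)-F(\mu)\preceq\eta W(\mu)\qquad(\mu\ge2\eta). \tag{7}$$

Then $\inf_{\mu\ge2\eta}(\mu s^2+y^T\tilde F(\mu)y)$ differs from $\psi(y)$ by at most $2\eta$. If $\tilde F$ is defined and nonincreasing for all $\mu>0$, the infimum over $\mu>0$ differs from $\psi(y)$ by at most $4\eta$.

PROOF. Put $f=y^TFy$ and $\tilde f=y^T\tilde Fy$. Expanding in eigenvectors of $D$, we find for $\mu\ge2\eta$ that both $f(\mu)-f(\mu+2\eta)$ and $f(\mu-\eta)-f(\mu)$ are at least $\eta\|z(\mu)\|^2$. Since $y^TWy=\|y\|^2+\|z(\mu)\|^2$, condition (7) yields

$$f(\mu+2\eta)-\eta\|y\|^2\le\tilde f(\mu)\le f(\mu-\eta)+\eta\|y\|^2 .$$

The left inequality gives $\mu s^2+\tilde f(\mu)\ge\psi(y)-2\eta$. For any $\mu'>0$, the right one at $\mu=\mu'+2\eta$ gives $\mu s^2+\tilde f(\mu)\le\mu's^2+f(\mu')+2\eta$. This proves the first claim.

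If $\tilde F$ is nonincreasing, a point $\mu<2\eta$ gains at most $2\eta$ over the point $2\eta$. This proves the second. □

**3 REDUCTION BY PROJECTION** We now prove the upper bound in (2). From $\|A\|\le1$ we have $0\preceq D\preceq2I$ and $\|\Gamma\|\le1$.

If $z$ is restricted to a subspace $\mathcal V$, the place of $F$ is taken by the nonincreasing function $F_{\mathcal V}$ defined by

$$y^TF_{\mathcal V}(\mu)y=\max_{z\in\mathcal V}\bigl(-2z^T\Gamma y-\|z\|_\mu^2\bigr)=y^TF(\mu)y-\min_{z\in\mathcal V}\|z-z(\mu)\|_\mu^2 . \tag{8}$$

**3.1 Choice of the Shifts** We use a lemma of Ganelius [9, Lemma 1] (see also [11]). There is a constant $c_0\ge1$ such that for every $p\ge1$ one can find $w_1,\dots,w_p\in(0,1)$ with

$$w\prod_{j=1}^p\left|\frac{w_j-w}{w_j+w}\right|\le c_0e^{-\pi\sqrt p}\qquad(0\le w\le1). \tag{9}$$

We append the points $2^{-i}$, $1\le i\le\lceil5\sqrt p\,\rceil$, and obtain $\nu:=p+\lceil5\sqrt p\,\rceil$ points in all. After a small perturbation of the first $p$ points and an increase of $c_0$, they are distinct. We set

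$$\mu_j:=\frac{2w_j^2}{1-w_j^2},\qquad \mathcal V:=\sum_{j=1}^{\nu}\mathcal R\bigl((D+\mu_jI)^{-1}\Gamma\bigr),\qquad \eta:=576\,c_0^2e^{-2\pi\sqrt p}. \tag{10}$$

The shifts $\mu_j$ do not depend on the problem, and $\dim\mathcal V\le m\nu$.

LEMMA 3.1. For $\mu\ge2\eta$ we have $0\preceq F(\mu)-F_{\mathcal V}(\mu)\preceq\eta W(\mu)$.

PROOF. If $\mu$ is one of the shifts, then $z(\mu)\in\mathcal V$ and the difference vanishes. Otherwise put $w:=\sqrt{\mu/(2+\mu)}$. Then $e^{-\pi\sqrt p}\le w<1$, so one of the appended points, say $w_l$, lies in $[w/2,w]$. Define

$$\beta(\omega):=\prod_{j=1}^\nu\frac{w_j-\omega}{w_j+\omega},\qquad h(\omega):=\frac{\beta(\omega)}{w_l-\omega}.$$

The even function $h(\omega)+h(-\omega)$ is a real polynomial in $\omega^2$ of degree less than $\nu$, divided by $\prod_j(w_j^2-\omega^2)$. We substitute $\omega^2=-\delta/(2-\delta)$ and call the result $r(\delta)$. It is a polynomial of degree at most $\nu$, divided by $\prod_j(\delta+\mu_j)$.

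For $0\le\delta<2$ the number $\omega$ is purely imaginary, so $|\beta(\omega)|=1$. Therefore

$$r(\delta)^2\le\frac4{w_l^2+|\omega|^2}\le\frac{16}{w^2+|\omega|^2},\qquad \delta+\mu=(2+\mu)\frac{w^2+|\omega|^2}{1+|\omega|^2}.$$

Together with continuity at $\delta=2$ this gives

$$(\delta+\mu)\,r(\delta)^2\le16(2+\mu)\qquad(0\le\delta\le2). \tag{11}$$

The point $\delta=-\mu$ corresponds to $\omega=w$. The factor with index $l$ shows that $|\beta(w)|\le1/3$. Since $h(-w)=1/(\beta(w)(w_l+w))$ and $|h(w)|\le1/(w_l+w)$, we obtain

$$|r(-\mu)|\ge\frac{|\beta(w)|^{-1}-1}{w_l+w}\ge\frac1{3w|\beta(w)|}. \tag{12}$$

Now $(1-r(\delta)/r(-\mu))/(\delta+\mu)$ is a linear combination of the functions $1/(\delta+\mu_j)$. Hence

$$\tilde z:=\bigl(I-r(D)/r(-\mu)\bigr)z(\mu)\in\mathcal V .$$

From (9), (11) and (12),

$$\|\tilde z-z(\mu)\|_\mu^2\le144\,(2+\mu)\,w^2\beta(w)^2\,\|z(\mu)\|^2\le\tfrac14\eta\,(2+\mu)\|z(\mu)\|^2 .$$

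For $\mu\le2$ we have $2+\mu\le4$. For $\mu>2$ we use $\|z(\mu)\|\le\|y\|/\mu$. In both cases the last expression is at most $\eta\,y^TW(\mu)y$, and (8) completes the proof. □

**3.2 Error of the Projected Problem** We enlarge $\mathcal V$ by an eigenvector of $C$ belonging to $\delta_1$, and call the resulting space $\mathcal Z$. The restriction of (1) to $z\in\mathcal Z$ is a reduced problem of size $m\nu+1$. Its minimizers satisfy both original constraints exactly.

THEOREM 3.2. There is an absolute constant $c$ with the following property. For every problem with $\|A\|\le1$ and every $k\ge1$, the restriction of $z$ to a suitable subspace of dimension at most $k$ gives

$$0\le\tilde v(y)-v(y)\le c\,e^{-2\pi\sqrt{k/m}}\qquad(\|y\|\le1).$$

PROOF. Restriction cannot lower the minimum. The problem restricted to $\mathcal Z$ has the same $B$ and $\delta_1$, and $F_{\mathcal V}\preceq F_{\mathcal Z}\preceq F$. Lemmas 2.1, 2.2 and 3.1 therefore give $\tilde v-v\le4\eta$.

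Choose the largest $p\ge1$ with $m\nu+1\le k$. Maximality implies $k/m\le(\sqrt{p+1}+3)^2$, so $\sqrt p\ge\sqrt{k/m}-4$. The bound now follows from (10). If no such $p$ exists, then $k\le6m$, and the trivial bound $\tilde v-v\le2$ suffices. □

If the multiplier satisfies $\lambda<\delta_1$, then (6) also controls the minimizer:

$$\|\tilde x-x\|^2\le\frac{\tilde v-v}{\delta_1-\lambda}.$$

**4 LOWER BOUND FOR REDUCED PROBLEMS** We first show that the function

$$v_\infty(y):=-\sqrt{1-y^Ty}$$

is hard to reproduce with a small problem. Afterwards we exhibit large problems whose value functions approach it.

**4.1 An Integral Inequality** Let

$$g(u):=\ln\coth\frac{|u|}2=2\sum_{i\ \mathrm{odd}}\frac{e^{-i|u|}}i .$$

Termwise integration gives

$$\int_{-\infty}^\infty g(u)\,du=\frac{\pi^2}2,\qquad\int_0^\infty u\,g(u)\,du<\frac{\pi^2}4 . \tag{13}$$

From this we get Newman's inequality [15]. For a polynomial $\Pi\ne0$ and $0<a<b$,

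$$\int_a^b\ln\left|\frac{\Pi(w)}{\Pi(-w)}\right|\frac{dw}w\ge-\frac{\pi^2}2\deg\Pi . \tag{14}$$

Indeed, a zero $\zeta$ contributes $\ln|(w-\zeta)/(w+\zeta)|$ to the logarithm. This is nonnegative if $\operatorname{Re}\zeta\le0$, and at least $-g(\ln w-\ln\operatorname{Re}\zeta)$ otherwise.

**4.2 The Bound** For $\lambda\le-1$ define $q=q(\lambda)\in(0,1]$ and $\sigma(\lambda)$ by

$$\lambda=-\tfrac12(q+q^{-1}),\qquad\sigma(\lambda):=\frac1{2q}=\tfrac12\bigl(-\lambda+\sqrt{\lambda^2-1}\bigr).$$

The function $\sigma$ is concave, and $\sigma(-1)=1/2$. Since $\lambda+\|y\|^2\sigma(\lambda)=-\frac12(q+s^2/q)$, we have

$$v_\infty(y)=\sup_{\lambda<-1}\bigl(\lambda+\|y\|^2\sigma(\lambda)\bigr). \tag{15}$$

The supremum is attained at a given $\lambda$ when $\|y\|^2=1-q(\lambda)^2$.

THEOREM 4.1. Let a problem in normal form have $m$ constraints, at most $k$ free variables and an arbitrary symmetric matrix $\tilde A$. Then its value function satisfies

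$$\|\tilde v-v_\infty\|_\infty\ge e^{-2\pi\sqrt{k/m+1}} .$$

PROOF. Suppose $\|\tilde v-v_\infty\|_\infty\le\varepsilon$ with $0<\varepsilon<1$. We introduce the Schur complement

$$S(\lambda):=\tilde B-\lambda I-\tilde\Gamma^T(\tilde C-\lambda I)^{-1}\tilde\Gamma .$$

Lemma 2.1 then reads

$$\tilde v(y)=\sup_{\lambda<\tilde\delta_1}\bigl(\lambda+y^TS(\lambda)y\bigr).$$

In particular $\tilde\delta_1=\tilde v(0)\ge-1-\varepsilon$.

Fix $\lambda<-1-\varepsilon$ and a direction for $y$. First scale $y$ so that (15) is attained at $\lambda-\varepsilon$. Then

$$\lambda+y^TS(\lambda)y\le\tilde v(y)\le v_\infty(y)+\varepsilon=\lambda+\|y\|^2\sigma(\lambda-\varepsilon).$$

Next scale $y$ so that the supremum for $\tilde v$ is attained at $\lambda$. By Lemma 2.1 this is possible with $0<\|y\|\le1$, because $\tilde W\succeq I$. Then

$$\lambda+y^TS(\lambda)y=\tilde v(y)\ge v_\infty(y)-\varepsilon\ge\lambda+\|y\|^2\sigma(\lambda+\varepsilon).$$

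Consequently every eigenvalue $\theta$ of $S(\lambda)$ lies between $\sigma(\lambda+\varepsilon)$ and $\sigma(\lambda-\varepsilon)$. Write $\mu=-1-\lambda$ and $\sigma=\sigma(\lambda)$. By concavity,

$$|\theta-\sigma|\le\frac\varepsilon\mu\Bigl(\sigma-\frac12\Bigr)\le\frac\varepsilon\mu\Bigl(\sigma-\frac q2\Bigr).$$

It follows that $\theta>q/2$ and

$$\frac{|\theta-\sigma|}{\theta-q/2}\le\frac\varepsilon{\mu-\varepsilon}. \tag{16}$$

Now substitute $\lambda=-(1+w^2)/(1-w^2)$ with $\sqrt\varepsilon\le w<1$. Then $q=(1-w)/(1+w)$ and $\mu-\varepsilon\ge w^2$. The polynomial

$$\Pi(w):=\det\Bigl((1-w^2)\tilde A+(1+w^2)I-\tfrac12(1+w)^2\tilde N\tilde N^T\Bigr)$$

has degree at most $2(k+m)$. It is the product of a power of $1-w^2$, of $\det(\tilde C-\lambda I)$, and of $\det(S(\lambda)-\sigma I)$. Replacing $w$ by $-w$ leaves $\lambda$ unchanged and turns $\sigma$ into $q/2$. Hence $\Pi(-w)\ne0$, and (16) gives

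$$\left|\frac{\Pi(w)}{\Pi(-w)}\right|=\left|\frac{\det(S(\lambda)-\sigma I)}{\det(S(\lambda)-\frac q2I)}\right|\le\Bigl(\frac\varepsilon{w^2}\Bigr)^m .$$

Applying (14) on $[\sqrt\varepsilon,1]$ we obtain $-\frac m4\ln^2(1/\varepsilon)\ge-\pi^2(k+m)$. This is the assertion. □

**4.3 Examples** Consider a sequence of problems with fixed $m$ for which

$$B\to0,\qquad\delta_1\to-1,\qquad\Gamma^T(C-\lambda I)^{-1}\Gamma\to\tfrac12q(\lambda)I \tag{17}$$

for every rational $\lambda<-1$.

LEMMA 4.2. If (17) holds, then $\|v-v_\infty\|_\infty\to0$.

PROOF. The matrices in (17) are positive semidefinite and monotone in $\lambda$. Their limit is uniformly continuous and vanishes at $-\infty$. So the convergence is uniform on $\lambda\le-1-\eta$ for each $\eta>0$.

Thus $\tilde F(\mu):=\frac12q(-1-\mu)I$ eventually satisfies (7). Since

$$-s^2-\inf_{\mu>0}\bigl(\mu s^2+y^T\tilde F(\mu)y\bigr)=-\inf_{0<q<1}\tfrac12\bigl(q+s^2/q\bigr)=v_\infty(y),$$

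Lemmas 2.1 and 2.2 give $\limsup\|v-v_\infty\|_\infty\le4\eta$. □

THEOREM 4.3. For all $k,m\ge1$ we have $E(k,m)\ge e^{-2\pi\sqrt{k/m+1}}$.

PROOF. Let $A=-\frac12J\otimes I_m$, where $J$ is the adjacency matrix of a path with $l+1$ vertices, and constrain the first $m$ components. Then $\|A\|<1$, $B=0$ and $\delta_1=-\cos(\pi/(l+1))$. Moreover $\Gamma^T(C-\lambda I)^{-1}\Gamma=\gamma_lI$, where

$$\gamma_0=0,\qquad\gamma_{l+1}=\frac1{4(-\lambda-\gamma_l)}.$$

This sequence increases to the smaller fixed point $q/2$. So (17) holds as $l\to\infty$, and the claim follows from Lemma 4.2 and Theorem 4.1. □

Theorems 3.2 and 4.3 together prove (2). We add two observations.

1. Hard problems need not be much larger than $k$. Apply Theorem 3.2 to a long path, with a size $k'$ such that $\sqrt{k'/m}$ exceeds $\sqrt{k/m}$ by a sufficiently large constant. The result has $n=k+O(\sqrt{km}+m)$. By Theorem 4.1, each of its reductions of size $k$ has error at least $\frac12e^{-2\pi\sqrt{k/m+1}}$.

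2. Random problems are hard. Let $A$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/(4n)$, and fix $m$. The empirical spectral distribution of $C$ tends to the semicircle law on $[-1,1]$, and $\delta_1\to-1$ [2]. As $\Gamma$ is Gaussian and independent of $C$, (17) holds in probability. Passing to almost surely convergent subsequences, we get $\|v-v_\infty\|_\infty\to0$ in probability. So for fixed $k$, with probability tending to one, every reduction of size $k$ has error at least $\frac12e^{-2\pi\sqrt{k/m+1}}$.

**5 ARBITRARY DESCRIPTIONS** The function $v_\infty$ has a short formula, so Section 4 says nothing about descriptions of a different form. For (3) and (4) we need a large family of distinguishable problems. Throughout this section $d:=m(m+1)/2$, the tolerance $\varepsilon$ is small, and all implied constants are absolute.

**5.1 A Family of Problems** Put $\tau_j:=\pi\sqrt{2j}$, and let $K$ be the largest integer with $\tau_K\le L-5\ln L$. Then

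$$K\le\frac{L^2}{2\pi^2},\qquad K=\frac{L^2}{2\pi^2}-O(L\ln L).$$

Let $\alpha_j:=\frac12e^{\tau_j-\tau_K}$ for $1\le j\le K$.

On the $dK$-dimensional space of tuples $Y=(Y_1,\dots,Y_K)$ of symmetric $m$-by-$m$ matrices we use the norm $|Y|:=\max_j\|Y_j\|$. The tuples with $0\preceq Y_j\preceq I$ form a ball $\mathcal Y$ of radius $1/2$. To $Y\in\mathcal Y$ we assign the problem

$$B=0,\qquad C=\operatorname{diag}(0,\alpha_1I,\dots,\alpha_KI),\qquad\Gamma^T=K^{-1/2}\bigl[\,0\ \ \alpha_1Y_1^{1/2}\ \cdots\ \alpha_KY_K^{1/2}\bigr],$$

where the leading block of $C$ has order one. The matrix $A$ depends continuously on $Y$ and satisfies $\|A\|\le1$. Furthermore $\delta_1=0$ and

$$F(\mu)=\frac1K\sum_j\frac{\alpha_j^2}{\alpha_j+\mu}\,Y_j,\qquad I\preceq W(\mu)\preceq2I .$$

We let the $K$-by-$K$ matrix

$$T_{ij}:=\frac1K\,\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}$$

act on tuples by $(TY)_i=\sum_jT_{ij}Y_j$.

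LEMMA 5.1. If $Y,Y'\in\mathcal Y$ have the value functions $v,v'$, then $|T(Y-Y')|\le4\|v-v'\|_\infty$.

PROOF. Here $v=-\psi$. Fix $\mu>0$ and a direction, and scale $y$ so that $y^TW(\mu)y=1$. Then $\|y\|^2\ge1/2$. Denoting the second problem by a hat, Lemma 2.1 gives

$$y^T\bigl(F(\mu)-\hat F(\mu)\bigr)y\le\psi(y)-\hat\psi(y)\le\|v-v'\|_\infty .$$

Exchanging the two problems, we get $\|F(\mu)-\hat F(\mu)\|\le2\|v-v'\|_\infty$. By continuity this holds for $\mu=0$ too. It remains to note that $(TY)_i=F(0)-F(\alpha_i)$. □

LEMMA 5.2. The matrix $T$ satisfies

$$|(T^{-1})_{ij}|\le7Ke^{\tau_K},\qquad\ln\det T\ge\sum_{j=1}^K\Bigl(\frac{\tau_j}2-\tau_K-\ln(4K)-\frac14\Bigr).$$

PROOF. Define

$$\Phi_j:=\sum_{i\ne j}\ln\frac{\alpha_i+\alpha_j}{|\alpha_i-\alpha_j|}=\sum_{i\ne j}g(\tau_i-\tau_j).$$

The classical formulas for the determinant and the inverse of the Cauchy matrix $[1/(\alpha_i+\alpha_j)]$ give

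$$\det T=\prod_j\frac{\alpha_je^{-\Phi_j}}{2K},\qquad|(T^{-1})_{ij}|=\frac{4K\,e^{\Phi_i+\Phi_j}}{\alpha_i+\alpha_j}. \tag{18}$$

The function $u\mapsto g(\pi\sqrt{2u}-\tau_j)$ increases for $u<j$ and decreases for $u>j$. So $\Phi_j$ is at most its integral over $u>0$, and by (13)

$$\Phi_j\le\frac1{\pi^2}\int_0^\infty\tau\,g(\tau-\tau_j)\,d\tau=\frac{\tau_j}2+\frac1{\pi^2}\int_{\tau_j}^\infty(u-\tau_j)\,g(u)\,du\le\frac{\tau_j}2+\frac14 .$$

Insert this into (18), and use $e^{\tau_j}=2\alpha_je^{\tau_K}$ and $2\sqrt{\alpha_i\alpha_j}\le\alpha_i+\alpha_j$. □

**5.2 Real Parameters** We can now count the real numbers needed.

THEOREM 5.3. For descriptions that depend continuously on $A$, and uniformly in $m$,

$$P(\varepsilon,m)=\frac{d}{2\pi^2}L^2+O(dL\ln L).$$

PROOF. *Lower bound.* Suppose fewer than $dK$ numbers suffice. By the Borsuk–Ulam theorem, two antipodal points $Y,Y'$ on the boundary of $\mathcal Y$ receive the same description. Then $\|v-v'\|_\infty\le2\varepsilon$, and Lemmas 5.1 and 5.2 give the contradiction

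$$1=|Y-Y'|\le7K^2e^{\tau_K}\cdot8\varepsilon\le56K^2L^{-5}<1 .$$

*Upper bound.* Take the least $p$ in (10) with $2\eta\le\varepsilon$. Then $\nu=L^2/(4\pi^2)+O(L)$. We store $\delta_1$, $B$, and the matrices $F(\mu_j)$ and $W(\mu_j)$ for $1\le j\le\nu$. These are $(2\nu+1)d+1$ numbers, each continuous in $A$.

As in the Loewner approach to realization [14], they determine $F_{\mathcal V}$. Indeed, with $Z_j:=(D+\mu_jI)^{-1}\Gamma$ we have

$$Z_j^T\Gamma=F(\mu_j),\qquad Z_j^TZ_j=W(\mu_j)-I,\qquad Z_i^TZ_j=\frac{F(\mu_i)-F(\mu_j)}{\mu_j-\mu_i}\quad(i\ne j),$$

$$Z_i^T(D+\mu I)Z_j=F(\mu_i)+(\mu-\mu_j)Z_i^TZ_j .$$

So the maximum in (8) can be evaluated from the stored numbers. Lemmas 2.1, 2.2 and 3.1 then recover $v$ with error at most $2\eta$. □

**5.3 Bits** Two standard facts are needed. First, a ball of radius $R$ in a normed space of dimension $l$ is covered by at most $(3R/\rho)^l$ balls of radius $\rho\le R$. We say that storing one of its points to accuracy $\rho$ *costs* $l\ln(3R/\rho)$.

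Second, we use Zolotarev's rational functions [4, Section 3]. For $0<\alpha<\alpha'$ and $\nu\ge1$ there is a real rational function of degree at most $\nu$ whose modulus is at least $1$ on $[-\alpha',-\alpha]$ and at most $4\exp(-\pi^2\nu/\ln(4\alpha'/\alpha))$ on $[\alpha,\alpha']$.

For $0<a<b$, the map $\mu\mapsto b(2\mu-a)/(2b-\mu)$ sends $(-\infty,0]$ into $[-2b,-a/2]$ and $[a,b]$ into $[a/2,2b]$. By composition we obtain a real rational function $r$ of degree at most $\nu$ with

$$|r|\ge1\ \text{ on }(-\infty,0],\qquad|r|\le\theta:=4\exp\Bigl(-\frac{\pi^2\nu}{\ln(16b/a)}\Bigr)\ \text{ on }[a,b]. \tag{19}$$

THEOREM 5.4. For arbitrary descriptions by bits, and uniformly in $m$,

$$H(\varepsilon,m)\ln2=\frac d{6\pi^2}L^3+O(dL^{5/2}).$$

PROOF. *Lower bound.* Suppose $M$ descriptions suffice. By Lemma 5.1, the set $T\mathcal Y$ is covered by $M$ balls of radius $8\varepsilon$. Comparing volumes gives $(\det T)^d\,2^{-dK}\le M(8\varepsilon)^{dK}$. By Lemma 5.2,

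$$\frac{\ln M}d\ge\sum_{j=1}^K\frac{\tau_j}2+K\Bigl(L-\tau_K-\ln(64K)-\frac14\Bigr).$$

The last parenthesis is positive for small $\varepsilon$. The sum is at least $K\tau_K/3=\tau_K^3/(6\pi^2)$, and $\tau_K=L-O(\ln L)$.

*Upper bound.* In this part put $\eta:=\varepsilon/4$. We store $\delta_1$ and $B$ to accuracy $\eta$, at cost $O(dL)$. By Lemmas 2.1 and 2.2 it then suffices to store a function $\tilde F$ that satisfies (7).

*Step 1: large $\mu$.* For $\mu\ge4$ we have

$$F(\mu)=\sum_{i\ge0}(-1)^i\,\Gamma^TD^i\Gamma\,\mu^{-i-1},$$

and the $i$-th term has norm at most $2^{-i-2}$. It is enough to store $O(L)$ coefficients, at a total cost of $O(dL^2)$.

*Step 2: division into intervals.* Put $\ell:=\sqrt L$. We cover $[2\eta,4]$ by the $O(\ell)$ intervals $[a,b]$ with

$$b=4e^{-j\ell}>2\eta,\qquad a=e^{-\ell}b,\qquad j=0,1,\dots$$

For each interval we store $F(a)$ to accuracy $\eta/2$. We also store an approximation $\hat W$ of $\frac34W(b)$ to accuracy $1/4$. This costs $O(dL)$ per interval. Since $W\succeq I$, we have $\frac12W(b)\preceq\hat W\preceq W(b)$. Hence

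$$\hat W\preceq W(\mu)\quad(a\le\mu\le b),\qquad W(a)\preceq2e^{2\ell}\hat W . \tag{20}$$

*Step 3: expansion on one interval.* Take $r$ from (19) with $\nu:=\lceil L\rceil$. Then

$$\vartheta:=\ln\frac1{2\theta}=\pi^2\ell+O(1).$$

For $\delta\in[0,2]$ and $\mu\in[a,b]$ define

$$\kappa(\delta,\mu):=\frac{1-r(\mu)/r(-\delta)}{\delta+\mu},$$

where $1/r$ is zero at a pole of $r$. We have $|\kappa|\le2/(\delta+a)$. As a function of $\mu$, $\kappa$ is a polynomial of degree less than $\nu$ divided by the denominator of $r$. A geometric series gives

$$F(\mu)=F(a)-(\mu-a)\sum_{i\ge0}r(\mu)^iG_i(\mu), \tag{21}$$

$$G_i(\mu):=\Gamma^T(D+aI)^{-1}\,(1/r)(-D)^i\,\kappa(D,\mu)\,\Gamma .$$

All the $G_i$ lie in one space of dimension at most $\nu d$, which does not depend on the problem. We give it the norm

$$\max_{a\le\mu\le b}\|\hat W^{-1/2}G(\mu)\hat W^{-1/2}\| .$$

Since $|y^TG_i(\mu)y|\le2y^TW(a)y$, relation (20) shows that each $G_i$ has norm at most $4e^{2\ell}$.

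We store $G_i$ to accuracy $\rho_i:=(\eta/(4b))(2\theta)^{-i}$, and we replace it by zero once $\rho_i\ge4e^{2\ell}$. The resulting error in the second term of (21) has norm at most $b\sum_i\theta^i\rho_i=\eta/2$. Adding the error in $F(a)$ and using (20), we obtain (7) on $[a,b]$.

*Step 4: total cost.* Put

$$\Lambda:=\ln(48\,b\,e^{2\ell}/\eta)=L-j\ell+O(\ell).$$

The cost of the $G_i$ on the $j$-th interval is at most

$$\nu d\sum_{i\ge0}\max(\Lambda-i\vartheta,0)\le\frac{\nu d\,(\Lambda+\vartheta)^2}{2\vartheta}=d\Bigl(\frac\ell{2\pi^2}+O(1)\Bigr)\bigl(L-j\ell+O(\ell)\bigr)^2 .$$

Summation over $j$ gives $dL^3/(6\pi^2)+O(dL^{5/2})$. All other costs are absorbed in the error term. □

**6 COMPARISON** We close by comparing the three kinds of description in the worst case.

*Projection.* One eigenpair of $C$ and $O(L^2)$ shifted linear systems, each with $m$ right-hand sides, produce a problem of size

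$$k=\frac m{4\pi^2}\bigl(L+O(1)\bigr)^2$$

with error at most $\varepsilon$. The secular equation methods of [8] apply to it without change. For $m=1$, division by $y^2$ turns (1) into a trust-region subproblem on a sphere of radius $\Delta=s/|y|$. One subspace then serves all radii, with error at most $(1+\Delta^2)\varepsilon$.

*Other reduced problems.* A free choice of $\tilde A$ lowers the worst-case error by at most a constant factor. For example, a guaranteed error of $10^{-16}$ requires $k>33m$.

*Arbitrary descriptions.* After diagonalizing $\tilde C$, a reduced problem has $(m+1)k+d$ parameters. For the above $k$ this is the leading term of (3), so no continuous description is asymptotically shorter. With bits, (3) and (4) give $H\sim\frac13P\log_2(1/\varepsilon)$. On average, a parameter needs one third of the digits required of the result.

These statements concern size, and they assume exact arithmetic. We have not determined the best constant $c$ in (2), and we do not claim that the code in Theorem 5.4 can be computed efficiently.
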